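# The Cost of Reusing a Design: Hausdorff Distance Between Solution Spaces of a Random CSP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the random constraint satisfaction problem (CSP) whose solutions are the sign vectors balancing $d$ Gaussian covariates of $n$ individuals to prescribed tolerances. Kızıldağ found the distance between the closest solutions of two independent instances. We ask how far a solution of one instance can be from all solutions of the other. In a randomized trial, this is the number of reassignments to budget for when an inherited design is reused on a new population. For every $d=o(n)$, we determine this quantity, the Hausdorff distance between the two solution spaces, and the covering radius of each. We also determine the order statistics of the distance on the exponential scale. Small and typical distances are those of unstructured random subsets of the cube. Large distances are not, and are given by a Gaussian variational problem. The proofs rest on a transference theorem from rough balance to exact balance, which holds in exponentially many regions of the cube at once.**

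## I. Introduction

In the vector balancing problem, one is given the columns $Y_1,\dots,Y_n$ of a matrix $M\in\mathbb R^{d\times n}$ and looks for $\sigma\in\Sigma_n=\{-1,1\}^n$ such that $M\sigma$ is small. If $Y_i$ lists the covariates of participant $i$ in a randomized controlled trial (RCT), such a $\sigma$ is a design with well-matched treatment and control groups [1]. For Gaussian $M$, the optimal value of $\|M\sigma\|_\infty$ has order $\sqrt n\,2^{-n/d}$. This was shown in [2] for $d=1$, in [3] for constant $d$, and in [4] for $d=o(n)$.

Kızıldağ [5] gave each covariate its own tolerance $\sqrt n\,2^{-c_jn}$ and studied the resulting CSP for constant $d$. He proved that it is satisfiable when $\|c\|_1<1$ and unsatisfiable when $\|c\|_1>1$. He also compared two independent instances whose parameter vectors have $\ell_1$-norms $a,b<1$. The normalized distance between their closest solutions tends to $h^{-1}((a+b-1)_+)$, where $h$ is the binary entropy.

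That number is the cost of adapting the *luckiest* old design to a new population. This paper asks for the cost of adapting the *unluckiest* one, and then for everything in between. To our knowledge, the question has not been considered, even for $d=1$. Answering it requires finding a solution in each of exponentially many Hamming balls, with the sharp radius, including balls whose centers are strongly correlated with $M$.

The closest earlier work is by Borgs, Chayes, Mertens and Pittel [6]. They partition uniform random integers into groups of prescribed sizes, which amounts to prescribing the distance from one center, the all-ones vector. They identify an entropy curve above which no perfect partition exists. They prove existence below a lower curve and leave the region between the curves open. In the Gaussian model, our Theorem 3 reaches the entropy curve, up to $o(n)$ flips, for all centers simultaneously and all $d=o(n)$. We do not treat their integer model.

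Exponentially accurate approximation by random subset sums goes back to Lueker [7]. Dyer and Frieze [8] used a reserve of columns to repair approximate solutions. Borst, Dadush and Mikulincer [9] proved a general theorem of this kind for $n\ge\mathrm{poly}(d)$, with exponentially small failure probability and unspecified constants in the exponents. We need the sharp constant and a superexponential probability bound. Tikhomirov [10] obtained estimates with these two features in the opposite direction, bounding the concentration of Bernoulli sums from above.

Section II sets up the question, Section III states the results, Section IV lists open problems, and Section V contains the proofs.

**Notation.** We write $d_H$ for Hamming distance, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A subscript $J\subseteq[n]$ restricts a vector or matrix to the coordinates or columns in $J$. Entropies are in bits, and $h^{-1}$ takes values in $[0,\frac12]$. We set $\psi(m)=h(\frac{1+m}2)$ and $m_x=1-2h^{-1}(x)$, so that $\psi(m_x)=x$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Sums of sets are Minkowski sums, and $WT=\{W\tau:\tau\in T\}$. "W.h.p." means with probability tending to one.

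## II. Model and Motivation

Throughout, $1\le d=o(n)$, and $M,M'\in\mathbb R^{d\times n}$ are independent matrices with i.i.d. $\mathcal N(0,1)$ entries. They describe the new and the old population, respectively. The vectors $c,c'\in[0,\infty)^d$ may depend on $n$, and
$$\|c'\|_1\to a,\qquad \|c\|_1\to b,\qquad a,b\in[0,1).$$

**Definition 1.** *The new solution space is*
$$\mathcal F=\{\tau\in\Sigma_n:M\tau\in B\},\qquad B=\prod_{j\le d}\big[-\sqrt n\,2^{-c_jn},\sqrt n\,2^{-c_jn}\big].$$
*The old solution space $\mathcal F'$ is defined in the same way from $M'$ and $c'$. The reassignment cost of $\sigma\in\Sigma_n$ is*
$$r(\sigma)=\frac1n\min_{\tau\in\mathcal F}d_H(\sigma,\tau).$$

For constant $d$, these are the solution spaces of [5]. Both are non-empty w.h.p. (see Lemma 4). There are two reasons to study $r$ beyond its minimum over $\mathcal F'$.

*a) Reusing a design:* To select the minimizer, the first trial must already know the participants of the second. If the first trial drew its design uniformly, the relevant cost is the typical value of $r$ on $\mathcal F'$. If all we know is that the old design was valid, the relevant cost is the maximum. If the proposed assignment is arbitrary, it is the covering radius $\max_{\Sigma_n}r$.

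*b) Comparison with the random energy model:* Number partitioning is known to resemble a model with independent energies [11]. Suppose each point of the cube were placed in $\mathcal F$ independently with probability $2^{-bn}$. A union bound would then give $r(\sigma)\le h^{-1}(b)+o(1)$ for *every* $\sigma$. We will see that this prediction fails for all $a,b<1$.

## III. Main Results

### A. The Worst Case: Hausdorff Distance and Covering Radius

For $t\ge0$ and $u\in\mathbb R$, let
$$L_t(u)=\max_{|m|\le1}\{mu+t\psi(m)\}.\tag{1}$$
Thus $L_0(u)=|u|$, and $L_t(u)=t\log_2(2^{u/t}+2^{-u/t})$ for $t>0$. For $x\in[0,1]$, define
$$Q(x,b)=\inf_{t,\lambda\ge0}\ \inf_{S:\,H(S|Z)\ge x}\big\{\mathbb E L_t(S-\lambda Z)-tb\big\},\qquad \Gamma(x,b)=\frac{1-Q(x,b)}2.\tag{2}$$
Here $Z\sim\mathcal N(0,1)$, and $S$ ranges over $\{-1,1\}$-valued variables jointly distributed with $Z$.

**Theorem 1.** *In probability,*
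$$\max_{\sigma\in\mathcal F'}r(\sigma)\to\Gamma(a,b)\qquad\text{and}\qquad\max_{\sigma\in\Sigma_n}r(\sigma)\to\Gamma(0,b).$$
*The Hausdorff distance between $\mathcal F$ and $\mathcal F'$ in the metric $d_H/n$ converges in probability to $\Gamma(\min\{a,b\},\max\{a,b\})$.*

The limits depend neither on $d$ nor on how the tolerances are shared among the covariates. Lemma 3 below gives the explicit bound
$$\Gamma(a,b)\ge\frac12\Big(1-m_b\sqrt{1-\tfrac2\pi m_a^2}\Big)>h^{-1}(b),\tag{3}$$
so the random energy prediction is always too small. The lemma also gives
$$\Gamma(0,0)=\mathbb P\big[|Z|>\sqrt{2\ln2}\big]\approx0.239.\tag{4}$$
This degenerate case is the Gaussian counterpart of the "sorted" threshold in [6].

**Proof Idea.** The expensive designs are correlated with one linear combination of the new covariates. The pair $(S,Z)$ describes this correlation. The condition $H(S|Z)\ge a$ says that there are enough such designs for $\mathcal F'$ to contain one. The multipliers $\lambda$ and $t$ account for the two tasks of a repair: removing the imbalance of order $n$, and retaining $2^{bn}$ candidates. The main difficulty is to show that no design meets any further obstruction. That is the content of Theorem 3.

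### B. From the Best Case to the Worst: Order Statistics

**Theorem 2.** *Fix $x\in[a,1)$, and let $k=k(n)$ be positive integers with $\frac1n\log_2k\to x-a$. Among the values $r(\sigma)$, $\sigma\in\mathcal F'$, counted with multiplicity:*

(a) *the $k$-th largest converges in probability to $\Gamma(x,b)$;*

(b) *the $k$-th smallest converges in probability to $h^{-1}((x+b-1)_+)$.*

*Moreover, for each $\epsilon>0$, w.h.p. all but an exponentially small fraction of $\sigma\in\mathcal F'$ satisfy $|r(\sigma)-h^{-1}(b)|\le\epsilon$.*

Part (b) with $k=1$ and constant $d$ recovers [5, Theorem 2]. For an example, take $a=b=\frac12$. The best old design needs $o(n)$ reassignments and a typical one needs about $0.110n$. By (3), the worst needs more than $0.194n$.

**Proof Idea.** We first count the points of the whole cube that have high or low cost. We then show that $\mathcal F'$ samples these sets at rate $2^{-an}$, up to a small displacement.

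### C. A Guarantee for Every Design: From Rough to Exact Balance

Let $\delta=(d/n)^{1/4}$, and define the set of *roughly balanced* vectors
$$\mathcal R=\{\tau\in\Sigma_n:\|M\tau\|\le\delta n\}.$$
For $\sigma\in\Sigma_n$, consider the convex program
$$q(\sigma)=\max\Big\{\tfrac1n\langle\sigma,m\rangle:\ m\in[-1,1]^n,\ Mm=0,\ \tfrac1n\textstyle\sum_i\psi(m_i)\ge b\Big\}.\tag{5}$$

**Theorem 3.** *Fix $\epsilon>0$.*

(a) *Let $\mathcal T$ be a deterministic family of $e^{O(n)}$ subsets of $\Sigma_n$. W.h.p., every $T\in\mathcal T$ with $|T\cap\mathcal R|\ge2^{(b+\epsilon)n}$ contains a point $\sigma$ with $r(\sigma)\le\epsilon$.*

(b) *W.h.p., $r(\sigma)\le\frac{1-q(\sigma)}2+\epsilon$ for every $\sigma\in\Sigma_n$.*

No structure is assumed of the sets in (a).

**Proof Idea.** We reserve three small blocks of columns. Using only the other columns, the targets that $T$ approximates form a set of Gaussian measure $e^{-o(n)}$. The first block expands this set to nearly full measure, at the price of a translation. The second block supplies the translation. The third gives linearly many independent attempts to land in the set. The key step is the expansion, which follows from a small-ball version of Gaussian isoperimetry (Lemma 6).

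## IV. Future Work

A repair rule that takes a uniform design in $\mathcal F'$ to a uniform design in $\mathcal F$ would be useful for randomization inference. Its optimal worst-case cost is an $\infty$-Wasserstein distance. Theorem 1 bounds this from below, and we do not know whether the bound is attained. The covering radius in the proportional regime $d=\Theta(n)$ is also left open. Finally, although (5) can be solved efficiently, our proof gives no efficient way to find the repaired design.

## V. Proofs

### A. Auxiliary Results

A Hamming ball of radius $\gamma n$, with $\gamma\le\frac12$, has between $2^{h(\gamma)n-o(n)}$ and $2^{h(\gamma)n}$ points.

If $\mu=\mathcal N(0,NI_d)$ and $\mu(A)=\Phi(u)$, then
$$\mu\{y:\operatorname{dist}(y,A)\le1\}\ge\Phi\big(u+1/\sqrt N\big),\qquad\mu(A+z)\ge\Phi\big(u-\|z\|/\sqrt N\big).\tag{6}$$
The first inequality is Gaussian isoperimetry [12]. The second follows from the Neyman–Pearson lemma.

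The *rounding* of $m\in[-1,1]^N$ is the random $\tau\in\Sigma_N$ with independent coordinates and mean $m$. For any $W\in\mathbb R^{d\times N}$, it satisfies
$$\mathbb E\|W(\tau-m)\|^2\le\|W\|_F^2\le d\|W\|^2.\tag{7}$$

**Lemma 1.** *Let $W\in\mathbb R^{d\times N}$ be standard Gaussian with columns $W_i$, where $d=o(N)$. The following hold w.h.p.*

(a) *$\|W\|\le2\sqrt N$.*

(b) *Uniformly over unit vectors $e$, the empirical law of $(\langle e,W_i\rangle)_{i\le N}$ is at 1-Wasserstein distance $o(1)$ from $\mathcal N(0,1)$.*

(c) *$\sum_i|\langle e,W_i\rangle|\ge2N/3$ for all unit $e$. Equivalently, $W[-1,1]^N$ contains the centered ball of radius $2N/3$.*

*Proof.* Part (a) follows from the bound $\mathbb P[\|W\|>\sqrt N+\sqrt d+s]\le e^{-s^2/2}$ [13].

For fixed $e$, the distance in (b) has mean $o(1)$ and is an $N^{-1/2}$-Lipschitz function of $W^\top e$. It therefore exceeds its mean by $\epsilon$ with probability at most $e^{-\epsilon^2N/2}$. Take a union bound over an $\epsilon$-net of size at most $(3/\epsilon)^d$. Under (a), the distance is 2-Lipschitz in $e$, and (b) follows.

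Part (c) follows from (b), because $\mathbb E|Z|>2/3$ and the sum is the support function of $W[-1,1]^N$. □

To separate the coarse and fine features of $M$, we write
$$M=M^0+\delta G,$$
where $M^0$ and $G$ are independent with i.i.d. $\mathcal N(0,1-\delta^2)$ and $\mathcal N(0,1)$ entries. Note that $\operatorname{vol}(B)=(4n)^{d/2}2^{-\|c\|_1n}$ and $d\log(1/\delta)=o(n)$. Fix $\theta>0$, and let $V$ be Gaussian with any mean and with covariance at least $\theta\delta^2nI_d$. Bounding the density of $V$ gives
$$\mathbb P[V\in2B]\le2^{-bn+o(n)}.\tag{8}$$

The next lemma extracts a well-spread subset from a large list, in the manner of Zyablov and Pinsker [14].

**Lemma 2.** *Fix $\kappa>0$. Let $J\subseteq[n]$, and let $T\subseteq\{-1,1\}^J$ be a function of $M^0_J$ with $|T|\le\lceil2^{(b-\kappa)n}\rceil$. With probability $1-e^{-\omega(n)}$, uniformly in $J$ and $T$, no translate of $B$ contains $M_J\tau$ for more than $2^{\kappa n}$ elements $\tau\in T$.*

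*Proof.* We may assume $\kappa<b$, since otherwise $|T|\le1$. Fix an integer $\ell$, and fix $\rho\in(0,\frac12)$ with $h(\rho)<\kappa$. Put $s=\frac12\sqrt{\rho n}$.

Let $E$ be an affine subspace of dimension less than $\ell$. The projection of the cube to $E$ can be covered by $C(\ell,\rho)$ balls of radius $s$. Consider two cube points within distance $s$ of $E$ that project into the same ball. They are at Euclidean distance at most $4s$, hence at Hamming distance at most $\rho n$. So at most $C(\ell,\rho)2^{h(\rho)n}<2^{\kappa n}$ cube points lie within distance $s$ of $E$.

If the conclusion fails, we can therefore choose $\tau^0,\dots,\tau^\ell\in T$ greedily so that each is farther than $s$ from the affine span of its predecessors, and $M_J(\tau^j-\tau^0)\in2B$ for all $j$.

Condition on $M^0$, and fix a tuple with this separation property. Given the earlier differences, $M_J(\tau^j-\tau^0)$ is Gaussian with covariance at least $\delta^2s^2I_d$. By (8) and a union bound, the failure probability is at most
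$$|T|^{\ell+1}2^{-\ell bn+o(n)}\le2^{(1-\ell\kappa)n+o(n)}.$$
Since $\ell$ is arbitrary, the lemma follows. □

**Lemma 3.** *The function $\Gamma(x,b)$ is non-decreasing in $b$. It is non-increasing and continuous in $x\in[0,1]$, with $\Gamma(1,b)=h^{-1}(b)$. Moreover, (3) and (4) hold.*

*Proof.* Monotonicity is immediate from (2). Put $s(Z)=\mathbb E[S|Z]$, so that $H(S|Z)=\mathbb E\psi(s(Z))$. If this is at least $x$, Jensen's inequality gives $\mathbb E|s(Z)|\le m_x$.

Replace $s$ by $(1-\theta)s$. By concavity, the entropy becomes at least $x+\theta(1-x)$. Since $L_t$ is 1-Lipschitz, the objective changes by at most $\theta m_x$. Hence, for $x<y\le1$,
$$0\le Q(y,b)-Q(x,b)\le\frac{y-x}{1-x}\,m_x.$$
As $m_x\to0$ when $x\to1$, this proves continuity on $[0,1]$.

The minimax theorem applied to (1) gives
$$\inf_{t\ge0}\{L_t(u)-tb\}=m_b|u|.\tag{9}$$
If $x=1$, then $S$ is independent of $Z$, and $\lambda=0$ is optimal by convexity. Thus $Q(1,b)=m_b$.

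For (3), take $s(Z)=m_a\operatorname{sign}Z$ and $\lambda=\mathbb E[SZ]=m_a\sqrt{2/\pi}$. Then $\mathbb E(S-\lambda Z)^2=1-\lambda^2$. The map $y\mapsto L_t(\sqrt y)$ is concave, because $\tanh(v)/v$ decreases for $v>0$. Jensen's inequality and (9) give $Q(a,b)\le m_b\sqrt{1-\lambda^2}$.

For (4), the choices $t=0$ and $S=\operatorname{sign}Z$ are optimal. The convex function $\lambda\mapsto\mathbb E\big|1-\lambda|Z|\big|$ has derivative $\sqrt{2/\pi}\,(2e^{-1/(2\lambda^2)}-1)$. The derivative vanishes at $1/\lambda=\sqrt{2\ln2}$, where the function equals $1-2\mathbb P[|Z|>1/\lambda]$. □

### B. Proofs of Theorems 1 and 2

This subsection assumes Theorem 3, which is proved independently in Section V-C. We first show that a solution space samples any fixed set at the expected rate.

**Lemma 4.** *Let $T\subseteq\Sigma_n$ be deterministic, and fix $x$ and $\epsilon>0$.*

(a) *If $|T|\le2^{xn}$, then w.h.p. $|T\cap\mathcal F|\le2^{(x-b+\epsilon)n}$.*

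(b) *If $|T|\ge2^{xn}$ and $x>b$, then w.h.p. at least $2^{(x-b-\epsilon)n}$ points of $\mathcal F$ lie within distance $\epsilon n$ of $T$.*

*In particular, $|\mathcal F|=2^{(1-b)n+o(n)}$ w.h.p. The same statements hold for $\mathcal F'$ with $a$ in place of $b$.*

*Proof.* Part (a) is Markov's inequality, since $\mathbb P[\sigma\in\mathcal F]\le2^{-\|c\|_1n}$.

For (b), choose $\theta\in(0,\frac12)$ with $b+2\theta<x$ and $3\theta+h(\theta)<\epsilon$. Take at least $2^{(x-b-2\theta)n-2}$ disjoint subsets of $T$, each of size $\lceil2^{(b+2\theta)n}\rceil$. We have $\mathbb P[\sigma\notin\mathcal R]\le\delta^2$, so w.h.p. at most a quarter of their union lies outside $\mathcal R$. Then at least half of the subsets have at least half of their points in $\mathcal R$.

By Theorem 3(a), each of these subsets contains a point within distance $\theta n$ of $\mathcal F$. A single solution is that close to at most $2^{h(\theta)n}$ points, which gives the count. □

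Next we describe the cost on the whole cube.

**Proposition 1.** *Fix $x\in[0,1)$, $\gamma\in[0,\frac12]$ and $\epsilon>0$. The following hold w.h.p.*

(a) *At most $2^{xn+o(n)}$ points have $r(\sigma)\ge\Gamma(x,b)+\epsilon$. If $x=0$, there are none.*

(b) *At least $2^{xn}$ points have $r(\sigma)\ge\Gamma(x,b)-\epsilon$.*

(c) *At most $2^{(1-b+h(\gamma))n+o(n)}$ points have $r(\sigma)\le\gamma$. A matching lower bound holds if $h(\gamma)<b$ or $\gamma=0$.*

*Proof.* Write $Q=Q(x,b)$.

**Part (a).** By (1) and the minimax theorem,
$$q(\sigma)=\inf_{t\ge0,\ w\in\mathbb R^d}D_\sigma(t,w),\qquad D_\sigma(t,w)=\frac1n\sum_iL_t\big(\sigma_i-\langle w,Y_i\rangle\big)-tb.$$
Assume the conclusions of Lemma 1 for $M$. Since $L_t(u)\ge\max\{t,|u|\}$,
$$D_\sigma(t,w)\ge(1-b)\max\big\{t,\tfrac23\|w\|-1\big\}.$$
As $D_\sigma(0,0)=1$, we may restrict the infimum to $t,\|w\|\le3/(1-b)$. Also, $D_\sigma$ is 1-Lipschitz in $t$ and 2-Lipschitz in $w$. Hence a single net of $e^{O(d)}$ pairs $(t,w)$ approximates the infimum within $\epsilon/2$ for every $\sigma$.

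Apply Theorem 3(b) with $\epsilon/4$. If $r(\sigma)\ge\Gamma(x,b)+\epsilon$, then $q(\sigma)\le Q-3\epsilon/2$. So, for some pair in the net, $\sigma$ belongs to
$$U=\{\sigma:D_\sigma(t,w)\le Q-\epsilon\}.$$
It suffices to show that each such set has $|U|<2^{xn}$.

Suppose that $|U|\ge2^{xn}$, and let $I$ be uniform on $[n]$. By Lemma 1(b), we can couple $I$ with $Z\sim\mathcal N(0,1)$ so that $\mathbb E\big|\langle w,Y_I\rangle-\|w\|Z\big|=o(1)$, uniformly over the net. Let $\sigma$ be uniform on $U$ and independent of $(I,Z)$, and put $S=\sigma_I$. Then
$$H(S|Z)\ge H(S|I,Z)=\frac1n\sum_iH(\sigma_i)\ge\frac1n\log_2|U|\ge x.$$
Thus $S$ is admissible in (2), and
$$Q\le\mathbb EL_t(S-\|w\|Z)-tb\le\mathbb ED_\sigma(t,w)+o(1)\le Q-\epsilon+o(1).$$
This is a contradiction for large $n$.

**Part (b).** By Lemma 3 and continuity in $t$, there are $t>0$, $\lambda\ge0$ and $S$ with
$$H(S|Z)>x,\qquad\mathbb EL_t(S-\lambda Z)-tb<Q+\epsilon/2.$$
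Let $z\in\mathbb R^n$ be the first row of $M^0/\sqrt{1-\delta^2}$, and set
$$U=\Big\{\sigma:\frac1n\sum_iL_t(\sigma_i-\lambda z_i)-tb\le Q+\epsilon/2\Big\}.$$
Draw $\sigma$ so that the pairs $(\sigma_i,z_i)$ are i.i.d. copies of $(S,Z)$, and let $\nu$ be its conditional law given $z$. By the law of large numbers, w.h.p. $\sigma\in U$ and $\nu(\sigma)\le2^{-xn-2}$. Hence $|U|\ge2^{xn+1}$ w.h.p.

For $\sigma\in U$, let $T_\sigma$ consist of all $\tau\in\Sigma_n$ with $\langle\sigma,\tau\rangle\ge(Q+2\epsilon)n$ and $\lambda|\langle z,\tau\rangle|\le\epsilon n/2$. Then
$$|T_\sigma|\,2^{(Q+3\epsilon/2)n/t}\le\sum_{\tau\in\Sigma_n}2^{\langle\sigma-\lambda z,\tau\rangle/t}=2^{\sum_iL_t(\sigma_i-\lambda z_i)/t}\le2^{bn+(Q+\epsilon/2)n/t}.$$
So $|T_\sigma|\le2^{(b-\epsilon/t)n}$. The sets $U$ and $T_\sigma$ depend only on $M^0$. By (8), $\mathbb P[T_\sigma\cap\mathcal F\ne\varnothing\mid M^0]=o(1)$ uniformly in $\sigma\in U$. Therefore, w.h.p., $T_\sigma$ misses $\mathcal F$ for at least half of the $\sigma\in U$.

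Finally, if $\|G\|\le2\sqrt n$, then every $\tau\in\mathcal F$ has $|\langle z,\tau\rangle|=O(\sqrt n+\delta n)=o(n)$. For the points $\sigma$ just found, every $\tau\in\mathcal F$ must then satisfy $\langle\sigma,\tau\rangle<(Q+2\epsilon)n$. This gives $r(\sigma)>\Gamma(x,b)-\epsilon$.

**Part (c).** By Lemma 4, there are $2^{(1-b+h(\gamma))n+o(n)}$ pairs $(\sigma,\tau)\in\Sigma_n\times\mathcal F$ at distance at most $\gamma n$. This gives the upper bound and settles $\gamma=0$.

If $0<\kappa<b-h(\gamma)$, apply Lemma 2 to each of the $2^n$ balls of radius $\gamma n$. W.h.p. every $\sigma$ occurs in at most $2^{\kappa n}$ pairs. Letting $\kappa\to0$ gives the lower bound. □

**Proof of Theorem 2.** Condition on $M$, and apply Lemma 4 for $\mathcal F'$ to the sets counted in Proposition 1. We use that $r$ is 1-Lipschitz for $d_H/n$.

Let $x<y<1$ and $0<\epsilon<y-x$. By Proposition 1(b), w.h.p. at least $2^{(y-a-\epsilon)n}\ge k$ points of $\mathcal F'$ have cost at least $\Gamma(y,b)-2\epsilon$.

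Now let $0\le y<x$. By Proposition 1(a), w.h.p. at most $2^{(y-a)n+o(n)}<k$ points of $\mathcal F'$ have cost at least $\Gamma(y,b)+\epsilon$. If $x=0$, we use instead that no point has cost at least $\Gamma(0,b)+\epsilon$. Letting $y\to x$ and $\epsilon\to0$ proves (a).

For (b), put $\gamma^*=h^{-1}((x+b-1)_+)$. If $0\le\gamma<\gamma^*$, then $1-b+h(\gamma)<x$, so w.h.p. fewer than $k$ points of $\mathcal F'$ have cost at most $\gamma$.

Conversely, if $b>0$, take $\gamma>\gamma^*$ arbitrarily close to $\gamma^*$ with $h(\gamma)<b$. If $b=0$, take $\gamma=\gamma^*=0$. In both cases $1-b+h(\gamma)>x$. So w.h.p. at least $k$ points of $\mathcal F'$ have cost at most $\gamma+\epsilon$, proving (b).

As $x\to1$, both limits tend to $h^{-1}(b)$. Since $|\mathcal F'|=2^{(1-a)n+o(n)}$, the last assertion follows. □

**Proof of Theorem 1.** The first limit is Theorem 2(a) with $k=1$. The second is Proposition 1(a) and (b) with $x=0$. Exchanging the two instances shows that the Hausdorff distance tends to $\max\{\Gamma(a,b),\Gamma(b,a)\}$. The monotonicity in Lemma 3 identifies this maximum. □

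### C. Proof of Theorem 3

We use the following expansion estimate, which is proved in Section V-D.

**Proposition 2.** *For every $K>0$ there is $\eta>0$ such that the following holds for all large $N$ and all $d\le N$. Let $\mu=\mathcal N(0,NI_d)$, let $A\subset\mathbb R^d$ be compact with $\mu(A)\ge\Phi(-\eta\sqrt N)$, and let $W\in\mathbb R^{d\times N}$ be standard Gaussian. With probability at least $1-e^{-KN}$, there is $s\in\Sigma_N$ such that*
$$\mu(A+W\Sigma_N+Ws)\ge\Phi(\eta\sqrt N).$$

**Part (a).** Assume $\epsilon<1$, and let $N$ be a power of two in $(\epsilon n/20,\epsilon n/10]$. Consider ordered partitions $\pi=(J,I_1,I_2,I_3)$ of $[n]$ with $|I_1|=|I_3|=N$ and $|I_2|=3N$. Call $\pi$ *regular* if $\|M_{I_1}\|\le2\sqrt N$, $\|M_{I_2}\|\le2\sqrt{3N}$, and $M_{I_2}[-1,1]^{3N}$ contains the centered ball of radius $2N$.

For fixed $T\in\mathcal T$ and $\pi$, put
$$T_J=\{\tau_J:\tau\in T,\ \|M^0_J\tau_J\|\le6\delta n\}.$$
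Let $\mathcal E(T,\pi)$ be the event that $\pi$ is regular, $\|G_J\|\le2\sqrt n$ and $|T_J|\ge2^{bn}$, but no $\tau\in\mathcal F$ has $\tau_J\in T_J$. We claim that for every fixed $K$ and all large $n$, uniformly in $T$ and $\pi$,
$$\mathbb P[\mathcal E(T,\pi)]\le3e^{-KN}.\tag{10}$$
Take $\eta$ from Proposition 2, and set $\kappa=\eta^2\epsilon/100$. We reveal the blocks in order and stop if one of the first three conditions of $\mathcal E(T,\pi)$ fails.

*Block $J$.* Let $T^*$ consist of the lexicographically first $\lceil2^{(b-\kappa)n}\rceil$ elements of $T_J$, and put $A=M_JT^*+B$. By Lemma 2, except with probability $e^{-KN}$,
$$\operatorname{vol}(A)\ge2^{-\kappa n}|T^*|\operatorname{vol}(B)\ge n^{d/2}2^{-2\kappa n-o(n)}.$$
The set $A$ lies in the centered ball of radius $8\delta n+\sqrt{nd}=o(n)$. On this ball, the density of $\mu=\mathcal N(0,NI_d)$ is at least $n^{-d/2}e^{-o(n)}$. Hence
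$$\mu(A)\ge2^{-2\kappa n-o(n)}\ge e^{-\eta^2N/2}\ge\Phi(-\eta\sqrt N).$$

*Block $I_1$.* Put $A_1=A+M_{I_1}\Sigma_N$. By Proposition 2, except with probability $e^{-KN}$, there is $z=M_{I_1}s$ with $\mu(A_1+z)\ge\Phi(\eta\sqrt N)$. Regularity gives $\|z\|\le2N$.

*Block $I_2$.* By regularity, $z=M_{I_2}m$ for some $m\in[-1,1]^{3N}$. By (7), some sign vector $\xi$ has $\|M_{I_2}\xi-z\|\le2\sqrt{3Nd}$. Put $A_2=A_1+M_{I_2}\xi$. Then (6) gives
$$\mu(A_2)\ge\Phi\big(\eta\sqrt N-2\sqrt{3d}\big)\ge1-e^{-K}.$$

*Block $I_3$.* Since $N$ is a power of two, there are orthogonal vectors $v_1,\dots,v_N\in\Sigma_N$. The vectors $-M_{I_3}v_j$ are i.i.d. with law $\mu$ and are independent of $A_2$. Except with probability $e^{-KN}$, one of them lies in $A_2$. As $B=-B$, this produces $\tau\in\mathcal F$ with $\tau_J\in T^*$, proving (10).

*Choosing the partition.* There are at most $4^n$ partitions. Taking $K$ large in (10), we find that w.h.p. none of the events $\mathcal E(T,\pi)$ occurs. By Lemma 1 and Markov's inequality, w.h.p. we also have $\|M\|,\|G\|\le2\sqrt n$, and at least half of the partitions are regular. Fix such an outcome, and fix $T\in\mathcal T$ with $|T\cap\mathcal R|\ge2^{(b+\epsilon)n}$.

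For a uniformly random $\pi$, let $p_1=\mathbb P[1\in J]$ and $p_2=\mathbb P[1,2\in J]$. Every $\tau\in\mathcal R$ satisfies
$$\mathbb E_\pi\|M_J\tau_J\|^2=p_2\|M\tau\|^2+(p_1-p_2)\|M\|_F^2\le\delta^2n^2+4\delta^4n^2\le2\delta^2n^2.$$
Thus $\|M_J\tau_J\|>4\delta n$ has probability at most $\frac18$, and at most $\frac14$ given that $\pi$ is regular. So some regular $\pi$ has $\|M_J\tau_J\|\le4\delta n$ for at least half of the $\tau\in T\cap\mathcal R$. These vectors satisfy $\|M^0_J\tau_J\|\le6\delta n$, and therefore
$$|T_J|\ge2^{(b+\epsilon)n-5N-1}\ge2^{bn}.$$
Since $\mathcal E(T,\pi)$ does not occur, some solution agrees on $J$ with a member of $T$. The two differ in at most $5N\le\epsilon n$ coordinates.

**Part (b).** Assume $\epsilon<1$, and put $\theta=\epsilon/2$ and $\theta'=\theta(1-b)/3$. Suppose that $\|M\|\le2\sqrt n$ and that part (a) holds with $\theta'$ for the family of all Hamming balls. Both are true w.h.p.

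Given $\sigma$, let $m$ be $1-\theta$ times an optimizer of (5). Then
$$Mm=0,\qquad\tfrac1n\langle\sigma,m\rangle\ge q(\sigma)-\theta,\qquad\tfrac1n\textstyle\sum_i\psi(m_i)\ge b+3\theta'.$$
Let $\tau$ be the rounding of $m$, with law $\nu$. Both $\langle\sigma,\tau\rangle$ and $\log_2\nu(\tau)$ have variance $O(n)$, uniformly in $m$. By (7) and Chebyshev's inequality, with $\nu$-probability $1-o(1)$,
$$\tau\in\mathcal R,\qquad\tfrac1n\langle\sigma,\tau\rangle\ge q(\sigma)-2\theta,\qquad\nu(\tau)\le2^{-(b+2\theta')n}.$$
So the ball of normalized radius $\frac{1-q(\sigma)}2+\theta$ about $\sigma$ contains at least $2^{(b+\theta')n}$ points of $\mathcal R$. Part (a) gives $r(\sigma)\le\frac{1-q(\sigma)}2+\theta+\theta'$, and $\theta+\theta'\le\epsilon$. □

### D. Proof of Proposition 2

As in Lueker's argument [7], we follow the growth of a set as summands are added one at a time. Here each step must succeed with probability arbitrarily close to one, uniformly in $d$. We obtain this by passing to a random subspace of bounded dimension. There we use a standard quantitative form of Steinhaus's theorem, whose proof we include.

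**Lemma 5.** *For $k\ge2$ and $p>0$ there is $L=L(k,p)$ with the following property. If $P$ is a compact symmetric subset of the unit sphere of $\mathbb R^k$ with normalized measure at least $p$, then the basis vector $e_1$ is a sum of at most $L$ elements of $P$.*

*Proof.* The sum of two independent uniform points of the sphere has a density, and it lies in $U=P+P$ with probability at least $p^2$. Hence $\operatorname{vol}(U)\ge v(k,p)>0$. Steinhaus's theorem [15] says that the difference set of a set of positive volume contains a neighborhood of the origin. This applies to $U-U=U+U$.

Let $\ell(y)$ be the least number of elements of $U$ with sum $y$, with $\ell(0)=0$. Along a fine enough subdivision of the segment $[0,e_1]$, the function $\ell$ changes by at most 2 per step. If $\ell(e_1)\ge4m$, the segment therefore contains points $y_0,\dots,y_m$ with $\ell(y_j)\in\{4j,4j+1\}$.

These values differ by at least 3, so the sets $y_j+U$ are disjoint. They all lie in the ball of radius 3. Comparing volumes bounds $m$ in terms of $k$ and $p$. □

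**Lemma 6.** *For every $p\in(0,1)$ there is $\eta_0\in(0,1]$ such that the following holds for all large $N$ and all $d\le N$. Let $\mu=\mathcal N(0,NI_d)$ and $V\sim\mathcal N(0,4I_d)$. If $A$ is compact and $\mu(A)=\Phi(u)$ with $|u|\le\sqrt N$, then*
$$\mathbb P\Big[\max_{\pm}\mu\big(A\cup(A\pm V)\big)<\Phi\big(u+\eta_0/\sqrt N\big)\Big]\le p.$$

*Proof.* Put $\Lambda=\varphi(u)/\sqrt N$. Since $\varphi(u+y)/\varphi(u)=e^{-uy-y^2/2}$, we have
$$\big|\Phi\big(u\pm\tfrac1{2\sqrt N}\big)-\Phi(u)\big|\ge\Lambda/4,\qquad\Phi\big(u+\tfrac{\eta_0}{\sqrt N}\big)-\Phi(u)\le3\eta_0\Lambda.\tag{11}$$

**A large boundary.** Define
$$\partial=\big\{y:\mathbb P[1_A(y+V)\ne1_A(y)]\ge\tfrac13\big\}.$$
The laws of $y+V$ and $y'+V$ are at total variation distance at most $\|y-y'\|/5$. The probability $\mathbb P[y+V\in A]$ exceeds $\frac23$ on $A\setminus\partial$ and is below $\frac13$ on $A^c\setminus\partial$. So these two sets are at distance more than 1.

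If $\mu(A\setminus\partial)\le\Phi(u-\frac1{2\sqrt N})$, then $\mu(\partial)\ge\Lambda/4$ by (11). Otherwise, by (6), the 1-neighborhood of $A\setminus\partial$ has measure at least $\Phi(u+\frac1{2\sqrt N})$. This neighborhood lies in $A\cup\partial$, so again $\mu(\partial)\ge\Lambda/4$.

Since $d\le N$, we have $\mu\{\|y\|>3N\}\le e^{-2N}$, whereas $\Lambda\ge e^{-N/2}/\sqrt{2\pi N}$. For large $N$, the set $\partial'=\partial\cap\{\|y\|\le3N\}$ therefore satisfies
$$\mu(\partial')\ge\Lambda/5.\tag{12}$$

**Translations that gain little.** Let $f$ be the density of $\mu$, and define
$$g(v)=\int|1_A(y+v)-1_A(y)|\,\min\{f(y),f(y+v)\}\,dy.$$
This function is even and continuous, and
$$g(v)\le\mu((A+v)\setminus A)+\mu((A-v)\setminus A).$$
Suppose the conclusion of the lemma fails. By (11), the closed symmetric set $P=\{v:g(v)\le6\eta_0\Lambda\}$ then has $p':=\mathbb P[V\in P]>p$.

**A random subspace.** Let $k=\lceil100/p\rceil$, and let $W\in\mathbb R^{d\times k}$ have i.i.d. $\mathcal N(0,4)$ entries. Let $P_W$ be the set of unit vectors $\xi\in\mathbb R^k$ with $W\xi\in P$.

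The normalized measure of $P_W$ is the average, over orthonormal bases $(\xi_j)$, of $\frac1k\sum_j1\{W\xi_j\in P\}$. For each basis, these indicators are independent with mean $p'$. By Jensen's inequality, the measure of $P_W$ has mean $p'$ and variance at most $p'/k$.

For a fixed $y\in\partial'$, consider four events:

1. $P_W$ has normalized measure at least $p/2$;
2. $\|W\|_F^2\le100kN$;
3. $\|W^\top y\|\le30\sqrt k\,N$;
4. $1_A(y+We_1)\ne1_A(y)$.

The first fails with probability at most $\frac1{25}$ by Chebyshev's inequality. The same bound holds for each of the second and third by Markov's inequality, since $\mathbb E\|W\|_F^2\le4kN$ and $\mathbb E\|W^\top y\|^2\le36kN^2$. The fourth has probability at least $\frac13$. So all four hold with probability at least $\frac15$.

By (12) and Fubini's theorem, we can fix $W$ and a set $D\subseteq\partial'$ with $\mu(D)\ge\Lambda/25$ such that all four hold for every $y\in D$.

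**Crossing the boundary.** By Lemma 5, $e_1=\xi_1+\dots+\xi_\ell$ with $\xi_j\in P_W$ and $\ell\le L=L(k,p/2)$. For $y\in D$, put $y_j=y+W(\xi_1+\dots+\xi_j)$. Events 2 and 3 give
$$f(y_j)\ge c_0f(y),\qquad c_0=\exp\big(-30\sqrt k\,L-50kL^2\big).$$
By event 4, some step of the path $y=y_0,\dots,y_\ell$ changes $1_A$. Hence
$$c_0f(y)\le\sum_{j=1}^{\ell}|1_A(y_j)-1_A(y_{j-1})|\,\min\{f(y_{j-1}),f(y_j)\}.$$
Integrating over $D$, and using the translation invariance of Lebesgue measure, we obtain
$$c_0\Lambda/25\le\sum_{j=1}^{\ell}g(W\xi_j)\le6L\eta_0\Lambda.$$
This is false for $\eta_0=c_0/(200L)$, a number that depends only on $p$. □

We now prove Proposition 2. Let $p=e^{-2K}/4$, take $\eta_0$ from Lemma 6, and set $\eta=\eta_0/4$. Let $W_1,\dots,W_N$ be the columns of the matrix in the proposition. Starting from $A_0=A$, define
$$A_i=A_{i-1}\cup(A_{i-1}+2s_iW_i),$$
where $s_i\in\{-1,1\}$ is chosen to maximize $\mu(A_i)$. Then $A_N=A+W\Sigma_N+Ws$. The numbers $u_i=\Phi^{-1}(\mu(A_i))$ are non-decreasing, and $u_0\ge-\eta\sqrt N$.

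Call step $i$ *slow* if $u_{i-1}\le\eta\sqrt N$ and $u_i<u_{i-1}+\eta_0/\sqrt N$. By Lemma 6, each step is slow with conditional probability at most $p$, given the earlier columns. So the probability of at least $N/2$ slow steps is at most $2^Np^{N/2}=e^{-KN}$.

Suppose there are fewer slow steps and $u_N<\eta\sqrt N$. Then every step that is not slow gains at least $\eta_0/\sqrt N$, so
$$u_N\ge-\eta\sqrt N+\eta_0\sqrt N/2=\eta\sqrt N.$$
This contradiction proves Proposition 2. □
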